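# Head-Count Thresholds for Gaussian Equivalence in Multi-Head Self-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian equivalence reduces the output spectrum of a random self-attention layer to that of a linear model at fixed head count and fixed temperature. We determine how far it extends when the head count grows with the context length $n$ and the temperature is arbitrary. Up to a factor $n^{o(1)}$, $n^{1/3}$ heads are necessary and sufficient for the rescaled output to have the Gaussian spectrum at every temperature, hardmax included. With fewer heads, the equivalence fails in an explicit temperature window and returns on further cooling. Inside the window, the limit is the free multiplicative convolution of a stable law with two Marchenko–Pastur laws. For convergence of all spectral moments, the threshold is $n^{7/9}$. Sharing keys and values across heads changes neither threshold.

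## 1 Introduction

Multi-head self-attention (Vaswani et al., 2017) divides a fixed total width among $h$ heads, and an inverse temperature $\beta$ sets how sharply each head selects among $n$ tokens. Random matrix theory describes these choices at initialization through Gaussian equivalence (GE), which replaces softmax by linear scores and independent noise. Hayase, Collins, and Karakida (2026) prove GE for one attention matrix. Hayase and Karakida (2026), cited below as HK, prove it for the output of a multi-head layer with fixed $h$ and $\beta$. In their Section 6.2 they ask for the admissible growth of $\beta$.

We answer this question for Gaussian weights and growing head count. In the normalization of HK, GE holds if and only if $\beta_*-\beta\to+\infty$, where

$$\beta_*^2=\min\{\tfrac12\log(nh),\ \tfrac23\log n\}.\tag{1.1}$$

Beyond $\beta_*$ the Gaussian model has the wrong scale, but it may still have the right spectral shape. Write $h=n^{\alpha+o(1)}$ and $\beta^2=b\log n$. We show that the shape is non-Gaussian in the window

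$$\tfrac12(1+\alpha)<b<2\big(\sqrt{1+\alpha}-\sqrt\alpha\big)^2,$$

and Gaussian on both sides of it (Theorem 3.1). The window closes at $\alpha=1/3$. Outliers can still make high moments diverge until $\alpha=7/9$ (Theorem 3.4).

The window is explained by the squared norm of an output row, which is an average over heads. As the temperature falls, a few extreme scores begin to dominate this average. An attention weight cannot exceed one, however, so on further cooling many heads saturate and the average concentrates again. With more than $n^{1/3}$ heads, saturation comes first.

The main work is to show that this one scalar determines the whole limiting spectrum once $\beta\to\infty$ (Proposition 4.7). At low temperature, softmax cannot be replaced by an entrywise exponential. Our proof of that proposition uses only its permutation symmetry and the fact that it produces a probability vector.

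### 1.1 Related Work

HK is the closest work. We follow it in conditioning on keys and values and replacing whole rows. Its estimates require bounded key Gram matrices and concentrated normalizers. The first property fails for growing $h$, and the second at low temperature. Jerschow (2026) excludes outliers for one head at fixed $\beta$. Our moment theorem uses the same removal of the token mean.

Hron et al. (2020) obtain Gaussian process limits with infinitely many heads at fixed length. Giorlandino and Goldt (2025) analyze the scale $\beta\asymp\sqrt{\log n}$ through the random energy model of Derrida (1981). Yang (2026) studies output errors of one head in fixed dimension and bounds the mean overlap of two rows by hypercontractivity. These works do not determine the output spectrum.

Stable limits for sums of random exponentials are classical (Bovier et al., 2002; Ben Arous et al., 2005), and Section 4.1 adapts that analysis to normalized weights. The value $b=2/3$ is the pre-freezing point of the averaged participation ratio found by Fyodorov (2009).

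Comparing sample covariance matrices through quadratic forms is standard (Bai and Zhou, 2008; Yaskov, 2014). Bryson et al. (2021) treat independent blocks, and El Karoui (2009) treats random row norms. Lemma 4.4 uses the random-projection principle of Diaconis and Freedman (1984), with concentration and covering as in Meckes (2012).

## 2 Model and Assumptions

### 2.1 Multi-Head Self-Attention

Head $r$ has queries and keys $Q_r,K_r\in\mathbb R^{n\times d_K}$ and values $V_r\in\mathbb R^{n\times d_V}$, all linear projections of an input $X$. Put $p=hd_V$ and let $W^O\in\mathbb R^{p\times d_O}$. The layer is

$$S_r=\frac{Q_rK_r^\top}{\sqrt{d_K}},\qquad A_r=\operatorname{softmax}(\beta S_r),\qquad \operatorname{MHA}(X)=[A_1V_1,\dots,A_hV_h]W^O.$$

Softmax is rowwise, and $\beta=\beta_n\in(0,\infty]$, with $\beta=\infty$ meaning hardmax.

### 2.2 Assumptions

We use the orthogonal inputs and Gaussian initialization of HK, Corollary C.4. Thus each of $Q_r,K_r,V_r$, and $\sqrt p\,W^O$ has i.i.d. $\mathcal N(0,1)$ entries. The matrices $Q_1,\dots,Q_h$, the key family, the value family, and $W^O$ are mutually independent. Dependence inside the key family and inside the value family is arbitrary, so grouped-query and multi-query attention are included.

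With $L=\log n$, we assume

$$h\to\infty,\qquad h=o(n/L^4),\qquad \Big(\frac{hd_K}n,\frac{hd_V}n,\frac{d_O}n\Big)\to(\gamma_K,\gamma_V,\gamma_O)\in(0,\infty)^3.\tag{2.1}$$

In particular, $d_K\asymp d_V\gg L^4$.

Limits of random quantities are in probability, and measures converge weakly. The arrow $\Rightarrow$ denotes convergence in law, and "w.h.p." means with probability tending to one. We write $\chi$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Constants $C$ may change between lines.

## 3 Head-Count Thresholds

Let $P=\mathbf 1\mathbf 1^\top/n$ and $P^\perp=I-P$. Put $\theta_1=e^{\beta^2}-1$ and $c_\beta=\beta^2/\theta_1$, with $c_\infty=0$. With independent standard Gaussian $W_r\in\mathbb R^{n\times n}$, define

$$F_0=\frac{\operatorname{MHA}(X)}{\sqrt{d_O\theta_1/n}},\qquad F^{\rm G}=\frac{\big[(\sqrt{c_\beta}\,S_r+\sqrt{1-c_\beta}\,W_r)V_r\big]_{r\le h}\,W^O}{\sqrt{nd_O}}.$$

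Up to a common scalar and a rank-one term, these are the matrices compared in HK, Theorem 3.1.

At low temperature we need another scale. The *energy* of an attention row $a$ is

$$U=\|P^\perp a\|^2=\|a\|^2-1/n.$$

Let $\bar U$ be the mean of $h$ independent copies of $U$, and let $m$ be a median of $\bar U$. Set

$$F=\operatorname{MHA}(X)/\sqrt{d_Om}.$$

Write $\nu_M$ for the eigenvalue distribution of $MM^\top$, and $\boxtimes$ for free multiplicative convolution. Let $\mathrm{MP}_y$ be the mean-one Marchenko–Pastur law of ratio $y$, and let $\rho_{c,t}$ be the image of $\mathrm{MP}_{1/t}$ under $x\mapsto1-c+cx$. For $0<s<1$, let $\sigma_s$ be the positive stable law with Laplace transform $e^{-\kappa_s\lambda^s}$, where $\kappa_s$ makes its median one. Finally, put

$$\Lambda=\mathrm{MP}_{1/\gamma_V}\boxtimes\mathrm{MP}_{1/\gamma_O},\qquad b_-=\frac{1+\alpha}2,\qquad b_+=2\big(\sqrt{1+\alpha}-\sqrt\alpha\big)^2.$$

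**Theorem 3.1 (Phase diagram).** *Suppose $\log h/L\to\alpha$, $\beta^2/L\to b\in[0,\infty]$, and $c_\beta\to c$. Then $\nu_{F^{\rm G}}\to\rho_{c,\gamma_K}\boxtimes\Lambda$, and the following hold.*

*(i) If $b\le b_-$ or $b>b_+$, then $\nu_F$ has the same limit.*

*(ii) If $b_-<b<b_+$, then*

$$\nu_F\longrightarrow\sigma_s\boxtimes\Lambda,\qquad s=\sqrt{\frac{1+\alpha}{2b}}.$$

*This law has infinite mean, whereas the Gaussian limit $\Lambda$ has compact support.*

For example, with $h=n^{1/8}$ heads the window is $9/16<b<1$. Let $\operatorname{dist}$ denote the Lévy distance.

**Corollary 3.2 (Cube-root threshold).** *If $\liminf\log h/L\ge1/3$, then $\operatorname{dist}(\nu_F,\nu_{F^{\rm G}})\to0$ for every sequence $\beta_n\in(0,\infty]$. Otherwise, at $\beta^2=\frac23L$, no scalars $t_n>0$ give $\operatorname{dist}(\nu_{t_nF},\nu_{F^{\rm G}})\to0$.*

**Corollary 3.3 (The original normalization).** *For finite $\beta_n$, $\operatorname{dist}(\nu_{F_0},\nu_{F^{\rm G}})\to0$ if and only if $\beta_*-\beta\to+\infty$.*

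HK also prove convergence of every fixed moment after centering. This stronger conclusion has its own threshold.

**Theorem 3.4 (Moment threshold).** *Assume the hypotheses of Theorem 3.1.*

*(a) If $7/9<\alpha<1$, then for every $b\in[0,\infty]$ each moment of $\nu_{P^\perp F}$ converges to that of $\rho_{c,\gamma_K}\boxtimes\Lambda$.*

*(b) If $\alpha<7/9$ and $\beta^2=\frac29L$, then $\|P^\perp F\|^2\ge n^\varepsilon$ w.h.p. for some $\varepsilon>0$. Hence all moments of order above $1/\varepsilon$ diverge, although weak GE holds.*

Since $\|F-\mathbf 1v^\top\|\ge\|P^\perp F\|$ for every $v$, part (b) also applies to the centering of HK. Section 4 proves Theorem 3.1 and the corollaries. Appendix A proves Theorem 3.4.

## 4 Proof of the Phase Diagram

Table 1 lists the models compared when $\beta\to\infty$. The $\widetilde U_r$ are independent copies of $U$ with average $\bar U$, and the $\xi_r\sim\mathcal N(0,I_{d_V})$ are independent.

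**Table 1.** Equivalent models before the output projection.

| Model | Block $r$ of one row | Control used |
|---|---|---|
| $Z$ | $V_r^\top P^\perp a_r/\sqrt m$ | Initial model |
| $Z'$ | $(\widetilde U_r/m)^{1/2}\xi_r$ | Query overlaps; Gaussian values |
| $Z''$ | $(\bar U/m)^{1/2}\xi_r$ | Symmetry of the heads |

We use the following theorem of Silverstein (1995), which needs no moment condition on $\eta$. Let $\Delta\ge0$ be $N\times N$ with limiting eigenvalue law $\eta$. Let $G$ be an independent standard Gaussian $N\times N'$ matrix with $N/N'\to y\in(0,\infty)$. Then

$$\nu_{\Delta^{1/2}G/\sqrt{N'}}\longrightarrow\eta\boxtimes\mathrm{MP}_y.\tag{4.1}$$

In particular, passing from $Z/\sqrt p$ to $ZW^O/\sqrt{d_O}$ convolves the limit with $\mathrm{MP}_{1/\gamma_O}$.

For one head and one query $q$, put $\hat q=q/\|q\|$, $x=K\hat q$, and $\tau=\|q\|/\sqrt{d_K}$. Then $x\sim\mathcal N(0,I_n)$ is independent of $\tau$, and $a=\operatorname{softmax}(\beta\tau x)$. With probability $1-O(n^{-3})$,

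$$|\tau-1|\le C\sqrt{L/d_K},\qquad\|x\|_\infty\le C\sqrt L.\tag{4.2}$$

We write $\mathbb E_q$ for the average over $q$, and $\mathcal F$ for the sigma-field of all keys and values.

### 4.1 Averaging the Head Energies

**Proposition 4.1.** *Assume the hypotheses of Theorem 3.1 and $\beta\to\infty$.*

*(a) In case (i), $\bar U/m\to1$. In case (ii), $\bar U/m\Rightarrow\sigma_s$. In both cases, $nm\to\infty$.*

*(b) For finite $\beta$, $n\bar U/\theta_1-\Phi(\zeta)\to0$, where $\zeta=\min\{\sqrt{2\log(nh)},\,L/\beta+\beta/2\}-2\beta$.*

*Proof.* First suppose $b<2$. Put $N=nh$, $v=L/\beta+\beta/2$, and

$$w(t)=e^{\beta t-\beta^2/2}/n=e^{\beta(t-v)},\qquad g=\Big(\frac w{1+w}\Big)^2.$$

Define $u>0$ by $N\varphi(u)=u$. Then $u=\sqrt{2\log N}+o(1)$, and for $f\ge0$,

$$N\,\mathbb Ef(\chi)=\int f(u+y/u)\,e^{-y-y^2/(2u^2)}\,dy.\tag{4.3}$$

Let $\mu=N\,\mathbb E[g(\chi);\chi\le u]$. Exponential tilting gives

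$$\frac{n\mu}{he^{\beta^2}}=\mathbb E\big[(1+w(\chi+2\beta))^{-2};\ \chi\le u-2\beta\big]=\Phi(\zeta)+o(1).\tag{4.4}$$

Since $u,v\ge\beta$, the middle expression is at least $\Phi(-\beta)/4$. Hence $h/n=o(\mu)$. Also $\log g$ is increasing and $2\beta$-Lipschitz, so (4.3) gives

$$\frac\mu{g(u)}\ge\int_0^\infty e^{(1-2\beta/u)y-y^2/(2u^2)}\,dy\ge\frac1C.\tag{4.5}$$

Let $\Xi=\sum_{r,j}g(x_{rj})$, summed over the $N$ independent coordinates defining $\bar U$. By (4.3), some coordinate exceeds $u+R/u$ with probability at most $e^{-R}$. The coordinates in $(u,u+R/u]$ contribute $O_R(g(u))$ in mean. Those below $u$ contribute a sum with mean $\mu$ and variance at most $g(u)\mu$. Therefore $\Xi=O_{\mathbb P}(\mu)$, and

$$\mu/g(u)\to\infty\quad\text{implies}\quad\Xi/\mu\to1.\tag{4.6}$$

We next show that $h\bar U=\Xi+o_{\mathbb P}(\mu)$. By (4.2), setting $\tau=1$ changes all weights in all $h$ copies by a uniform factor $1+o(1)$, w.h.p. After this change, $a_j=w(x_j)/(w(x_j)+D_j)$, where $D_j=\sum_{k\ne j}w(x_k)$ is independent of $x_j$. Thus

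$$|a_j^2-g(x_j)|\le g(x_j)\,|D_j^{-2}-1|.\tag{4.7}$$

For small $\delta>0$, the terms of $D_j$ with $x_k\le(1+\delta)\beta$ are at most $n^{-\delta}$, because $b<2$. Their total mean is $(1-1/n)\Phi(\delta\beta)\to1$, and the remaining mean tends to zero. Bernstein's inequality gives $D_j\to1$ and $\mathbb P(D_j<1/2)\le e^{-n^\delta/C}$. Together with $\mathbb ED_j^{-4}\le\mathbb Ew(\chi)^{-4}\le n^C$, this gives $\mathbb E|D_j^{-2}-1|\to0$. Sum (4.7) over the coordinates below $u+R/u$, take expectations, and let $R\to\infty$. This proves the comparison.

The definitions of $b_\pm$ say that $\lim2\beta/u\le1$ exactly when $b\le b_-$, and that $\lim v/u-1$ has the sign of $b_+-b$. There are three cases.

If $b\le b_-$, Fatou's lemma makes the integral in (4.5) diverge, and (4.6) applies.

If $b_+<b<2$, then $\mu\ge\frac14N\,\mathbb P(v\le\chi\le u)\to\infty$. Since $g\le1$, (4.6) applies again.

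If $b_-<b<b_+$, then $w(u)\to0$ and $2\beta/u\to1/s>1$. Hence $g(u+y/u)/g(u)$ tends to $e^{y/s}$ and is eventually bounded by $2e^{2\beta y/u}$. Dominated convergence in (4.3) gives $\mu/g(u)\to s/(1-s)$ and

$$N\,\mathbb E\big[1-e^{-\lambda g(\chi)/g(u)}\big]\to\int\big(1-e^{-\lambda e^{y/s}}\big)e^{-y}\,dy=\Gamma(1-s)\lambda^s.$$

So $\Xi/\mu$ has a positive $s$-stable limit.

In all three cases the limit has a unique positive median, to which $hm/\mu$ converges. This proves (a) for $b<2$.

Now suppose $b\ge2$ and $b>b_+$. The energy is nondecreasing in $\beta$, since $\log\|a\|^2=\ell(2\beta)-2\ell(\beta)$ for the convex function $\ell(t)=\log\sum_je^{t\tau x_j}$. If $\alpha>0$, comparison with some $b'\in(b_+,2)$ gives $h\,\mathbb EU\to\infty$. If $\alpha=0$, then $b>2$. For finite $\beta$, Gaussian integration by parts gives

$$\beta\tau\,\big(1-\mathbb E[\|a\|^2\mid\tau]\big)=\mathbb E[\langle a,x\rangle\mid\tau]\le\sqrt{2L}.$$

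Thus $\liminf\mathbb EU>0$, as is also true for hardmax. In either case $h\,\mathbb EU\to\infty$ and $\operatorname{Var}\bar U\le\mathbb EU/h$, which proves (a).

For $b\le b_-$, part (b) follows from (4.4) and (4.6). For $b>b_-$, both of its terms vanish: use $h\bar U=O_{\mathbb P}(\mu)$ and (4.4) if $b<2$, and $\bar U\le1$ if $b\ge2$. ∎

### 4.2 Decorrelating Two Queries

Different rows see the same keys. To control this dependence, let $q'$ be an independent query and put $\omega=\langle\hat q,\hat q'\rangle$. Then $\mathbb E\omega^2=1/d_K$, $\mathbb E\omega^4\le3/d_K^2$, and $\mathbb P(|\omega|>t)\le2e^{-d_Kt^2/2}$.

**Lemma 4.2 (Conditional means).** *Let $f(x,\tau)$ be square integrable with values in a Euclidean space. Let $f_k$ be the degree-$k$ Hermite component of $\mathbb E_\tau f$. Then*

$$\mathbb E\|\mathbb E_qf\|^2=\sum_{k\ \mathrm{even}}\mathbb E\omega^k\,\|f_k\|_{L^2}^2.$$

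*For $j\in\{0,2,4\}$, the terms with $k\ge j$ sum to at most*

$$C(L^2/d_K)^{j/2}\big(\|f\|_{L^1}+n^{-3}\|f\|_{L^2}\big)^2.$$

*Proof.* Given the queries, $K\hat q$ and $K\hat q'$ are standard Gaussian with cross-covariance $\omega I$. Mehler's formula and the symmetry of $\omega$ give the identity.

Nelson's (1973) inequality states that $\sum_kL^{-k}\|f_k\|_{L^2}^2\le\|f\|_{L^{1+1/L}}^2$. It extends to vector-valued functions because the Ornstein–Uhlenbeck semigroup acts by averaging. Hölder's inequality, with $\vartheta=2/(L+1)$, gives

$$\|f\|_{L^{1+1/L}}\le\|f\|_{L^1}^{1-\vartheta}\|f\|_{L^2}^{\vartheta}\le e^6\big(\|f\|_{L^1}+n^{-3}\|f\|_{L^2}\big).$$

On $|\omega|\le1/L$, use $|\omega|^k\le(L|\omega|)^jL^{-k}$ for $k\ge j$. The complement contributes at most $2e^{-d_K/(2L^2)}\|f\|_{L^2}^2\le n^{-9}\|f\|_{L^2}^2$. ∎

Taking $j=2$ and $f=\mathbf 1\{U>y\}$ gives, uniformly in $y$,

$$\mathbb E\big|\mathbb P(U>y\mid K)-\mathbb P(U>y)\big|\le o(1)\,\big(\mathbb P(U>y)+n^{-3}\big).\tag{4.8}$$

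Call a vector $\psi(x,\tau)\perp\mathbf 1$ *admissible* if permuting the coordinates of $x$ permutes those of $\psi$ in the same way, and

$$\mathbb E\|\psi\|^2=O(1),\qquad\mathbb E\|\psi\|^4=O(h),\qquad\mathbb E\langle\psi,x\rangle^2=o(n).\tag{4.9}$$

Write $\Omega=\mathbb E_q\psi\psi^\top$, and let $\psi'$ be the vector obtained from $q'$.

**Lemma 4.3 (Overlaps).** *For admissible $\psi$,*

$$\mathbb E(\operatorname{Tr}\Omega)^2=O(1),\qquad\mathbb E\|\Omega\|_F^2=\mathbb E\langle\psi,\psi'\rangle^2=o(1/d_K).$$

*Proof.* The first bound is Lemma 4.2 with $f=\|\psi\|^2$ and $j=0$. For the second, take $f=\psi\psi^\top$. By symmetry, $f_0=\mathbb E\|\psi\|^2P^\perp/(n-1)$, which contributes $O(1/n)$. Degrees $k\ge4$ contribute $O(L^4/d_K^2)$. Both are $o(1/d_K)$ by (2.1). It remains to show that $\|f_2\|_{L^2}^2=\frac12\|\mathcal T\|^2\to0$, where

$$\mathcal T_{ijkl}=\mathbb E\,\psi_i\psi_j(x_kx_l-\delta_{kl}).$$

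For a partition $\pi$ of $\{1,2,3,4\}$, let $e_\pi$ be $n^{-|\pi|/2}$ times the indicator that the four indices are constant on each block. These unit tensors span the permutation-invariant tensors, which include $\mathcal T$. For $\pi\ne\pi'$,

$$\langle e_\pi,e_{\pi'}\rangle=n^{|\pi\vee\pi'|-(|\pi|+|\pi'|)/2}\le n^{-1/2}.$$

So it suffices to show that each $\langle\mathcal T,e_\pi\rangle$ tends to zero.

It equals zero if $\{1\}$ or $\{2\}$ is a block, since $\psi\perp\mathbf 1$. For $13|24$ and $14|23$, it equals $n^{-1}\mathbb E[\langle\psi,x\rangle^2-\|\psi\|^2]=o(1)$. For the other five partitions, its modulus is at most $\mathbb E[\|\psi\|^2J_\pi]$, with $J_\pi$ as follows.

| $\pi$ | $J_\pi$ |
|---|---|
| $1234$ | $n^{-1/2}(\lVert x\rVert_\infty^2+1)$ |
| $12\vert34$ | $n^{-1}\lvert\lVert x\rVert^2-n\rvert$ |
| $123\vert4$, $124\vert3$ | $n^{-1}(\lVert x\rVert_\infty\lvert\mathbf 1^\top x\rvert+1)$ |
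| $12\vert3\vert4$ | $n^{-3/2}\lvert(\mathbf 1^\top x)^2-n\rvert$ |

In each case $\mathbb EJ_\pi^2=O(L^2/n)$. Cauchy–Schwarz gives the bound $O(L\sqrt{h/n})=o(1)$. ∎

### 4.3 Applying the Values

The resolvents used below depend on the values. We therefore need an estimate that is uniform over test matrices chosen after $V$.

**Lemma 4.4 (One head).** *For admissible $\psi$,*

$$\mathbb E\sup_{0\le H\le I}\mathbb E_q\big|\psi^\top VHV^\top\psi-\|\psi\|^2\operatorname{Tr}H\big|=o(d_V).$$

*Proof.* For a $d_V\times d_V$ contraction $B$, put

$$N_B(\psi)^2=\mathbb E_q\big(\|BV^\top\psi\|-\|B\|_F\|\psi\|\big)^2,\qquad R(\psi)^2=\mathbb E_q\big(\|V^\top\psi\|+\sqrt{d_V}\|\psi\|\big)^2.$$

Then $\mathbb E_VR(\psi)^2\le4d_V\,\mathbb E_q\|\psi\|^2$. The inner expectation in the lemma is at most $N_{H^{1/2}}(\psi)R(\psi)$. It thus suffices to prove $\mathbb E\sup_BN_B(\psi)^2=o(d_V)$.

Fix $K$ and $\varepsilon\in(0,1)$. Split $\psi=\psi_0+\psi_1$, where $\psi_0$ is the projection onto the eigenspaces of $\Omega$ with eigenvalue at most $\varepsilon/d_V$. Then $\mathbb E_q\|\psi_1\|^2\le d_V\|\Omega\|_F^2/\varepsilon$. The map $V\mapsto N_B(\psi_0)$ is $\sqrt{\varepsilon/d_V}$-Lipschitz in Frobenius norm. Its second moment is at most $2\operatorname{Tr}\Omega$, because $\mathbb E(\|B\xi\|-\|B\|_F)^2\le2$ for standard Gaussian $\xi$.

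Take an $\varepsilon$-net of the contractions in operator norm, of size at most $(3/\varepsilon)^{d_V^2}$. Then

$$\sup_BN_B(\psi)\le\max_{B\in\text{net}}N_B(\psi_0)+\varepsilon R(\psi_0)+R(\psi_1).$$

Gaussian concentration and a union bound over the net give

$$d_V^{-1}\,\mathbb E\sup_BN_B(\psi)^2\le C\Big(\frac1{d_V}+\varepsilon\log\frac3\varepsilon+\varepsilon^2+\frac{d_V\,\mathbb E\|\Omega\|_F^2}\varepsilon\Big).$$

Apply Lemma 4.3 and then let $\varepsilon\to0$. ∎

For quantities indexed by $p\times p$ matrices $H$ with head blocks $H_{rs}$, write $Y_H\approx Y'_H$ if

$$\mathbb E\sup_{0\le H\le I}\mathbb E\big[|Y_H-Y'_H|\,\big|\,\mathcal F\big]=o(p).$$

**Lemma 4.5 (Distinct heads).** *Let the blocks of $y=(y_r)_{r\le h}$ be independent given $\mathcal F$. Suppose that, uniformly in $r$,*

$$\mathbb E\|\mathbb E[y_r\mid\mathcal F]\|^2=o(d_V),\qquad\mathbb E\big(\mathbb E[\|y_r\|^2\mid\mathcal F]\big)^2=O(d_V^2).$$

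*Then $y^\top Hy\approx\sum_ry_r^\top H_{rr}y_r$.*

*Proof.* The matrix $H^\circ=H-\bigoplus_rH_{rr}$ has norm at most one. By Cauchy–Schwarz, conditional centering changes $y^\top H^\circ y$ by $o(p)$ in the stated sense. For centered blocks with covariance $\Sigma=\bigoplus_r\Sigma_r$, its conditional second moment is $2\operatorname{Tr}(H^\circ\Sigma H^\circ\Sigma)\le2\sum_r(\operatorname{Tr}\Sigma_r)^2$. This has mean $O(p^2/h)$. ∎

For admissible $\psi$, Lemma 4.3 verifies both hypotheses for $y_r=V_r^\top\psi_r$. Indeed, the first quantity equals $d_V\mathbb E\langle\psi,\psi'\rangle$, and the second is at most $3d_V^2\,\mathbb E(\operatorname{Tr}\Omega)^2$. With Lemma 4.4, we obtain

$$y^\top Hy\approx\sum_r\|\psi_r\|^2\operatorname{Tr}H_{rr}.\tag{4.10}$$

Only the marginal law of each pair $(K_r,V_r)$ has been used.

### 4.4 Replacing the Rows

**Lemma 4.6 (Replacement).** *Let the pairs of rows $(z_i,z_i')$ of $Z,Z'\in\mathbb R^{n\times p}$ be independent given $\mathcal F$. For $\lambda>0$, put*

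$$H_i=\lambda\Big(\lambda I+\frac1p\sum_{j<i}z_jz_j^\top+\frac1p\sum_{j>i}z_j'z_j'^\top\Big)^{-1}.$$

*Suppose $z_i^\top H_i^kz_i-z_i'^\top H_i^kz_i'=o_{\mathbb P}(p)$ uniformly in $i$, for $k=1,2$ and each $\lambda$. If $\nu_{Z'/\sqrt p}$ converges to a probability law, then $\nu_{Z/\sqrt p}$ converges to the same law.*

*Proof.* Inserting $z$ as row $i$ changes the resolvent trace by $-t_2/(\lambda(\lambda+t_1))$, where $t_k=z^\top H_i^kz/p$. This function is bounded and Lipschitz on $0\le t_2\le t_1$. Exchanging the rows one at a time shows that the two Stieltjes transforms at $-\lambda$ have conditional means differing by $o(1)$ in mean. By Efron–Stein, their conditional variances are $O(1/n)$. ∎

Each $H_i^k$ lies between $0$ and $I$ and is independent of row $i$ given $\mathcal F$. Estimates of the form $\approx$ therefore apply to it.

**Proposition 4.7 (Energy determines the spectrum).** *Let $m'>0$ be deterministic, with $nm'\to\infty$ and $\bar U/m'\Rightarrow\eta$. Then*

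$$\nu_{\operatorname{MHA}(X)/\sqrt{d_Om'}}\longrightarrow\eta\boxtimes\Lambda.$$

*Proof.* Define the matrices of Table 1 with $m'$ in place of $m$. The matrix in the statement differs from $ZW^O/\sqrt{d_O}$ by rank one. By (4.1), $\nu_{Z''/\sqrt p}\to\eta\boxtimes\mathrm{MP}_{1/\gamma_V}$. It remains to make the two replacements.

*Truncation.* Fix $M$ and put $T=Mhm'$. Since $1-\mathbb P(U\le T)^h\le\mathbb P(\bar U>Mm')$, tightness gives

$$\lim_{M\to\infty}\limsup_nh\,\mathbb P(U>T)=0.\tag{4.11}$$

The average of $h$ independent copies of $(U\wedge T)/m'$ is tight, and its variance is at most $M$ times its mean. Chebyshev's inequality therefore forces $\mathbb E[U\wedge T]=O(m')$.

Consequently $\psi=\mathbf 1\{U\le T\}P^\perp a/\sqrt{m'}$ satisfies the first two conditions of (4.9). For the third, fix $R$ and put $J=n^{-1}\sum_jx_j^2\mathbf 1\{|x_j|>R\}$. Using $\sum_j|\psi_j|\le2/\sqrt{m'}$ and $\operatorname{Var}J\le3/n$, we get

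$$\frac{\mathbb E\langle\psi,x\rangle^2}n\le\frac{8R^2}{nm'}+2\,\mathbb E[\|\psi\|^2J]\le\frac{8R^2}{nm'}+C\,\mathbb EJ+C\sqrt{h/n}.$$

Letting $n\to\infty$ and then $R\to\infty$ shows that $\psi$ is admissible.

*From $Z$ to $Z'$.* Given $\mathcal F$, couple each energy $U_{ri}$ by quantiles to a variable $\widetilde U_{ri}$ with the unconditional law of $U$. Do this independently over heads and rows. The $\widetilde U_{ri}$ are then i.i.d. and independent of $\mathcal F$. By (4.8),

$$\mathbb E|U_{ri}\wedge T-\widetilde U_{ri}\wedge T|=\int_0^T\mathbb E\big|\mathbb P(U>y\mid K)-\mathbb P(U>y)\big|\,dy=o(m').$$

Combine this with (4.10), and remove the truncation by (4.11). For $H=H_i^k$, this gives

$$z_i^\top Hz_i=\sum_r\frac{\widetilde U_{ri}}{m'}\operatorname{Tr}H_{rr}+o_{\mathbb P}(p).$$

Given $H$ and the $\widetilde U_{ri}$, the sum is the mean of $z_i'^\top Hz_i'$. The corresponding variance is at most $2p^2(\bar U/m')^2/d_V=o_{\mathbb P}(p^2)$. Lemma 4.6 applies.

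*From $Z'$ to $Z''$.* Use the same $\widetilde U_{ri}$ in both matrices. The same variance bound holds for $Z''$, and the conditional means of the two quadratic forms differ by

$$\sum_r\frac{\widetilde U_{ri}}{m'}\Big(\operatorname{Tr}H_{rr}-\frac{\operatorname{Tr}H}h\Big).\tag{4.12}$$

Now $H=H_i^k$ is a function of unconditionally independent rows, whose laws are invariant under permutations of the heads. Resampling one row changes $H$ by a matrix of rank at most four and norm at most one. So it changes the vector $(\operatorname{Tr}H_{rr})_r$ by at most $4$ in $\ell^1$.

Efron–Stein gives $\sum_r\operatorname{Var}(\operatorname{Tr}H_{rr})\le8n$. By symmetry, each bracket in (4.12) has mean modulus $O(\sqrt{n/h})=o(d_V)$. The brackets are independent of the $\widetilde U_{ri}$, and $\bar U/m'$ is tight. Hence (4.12) is $o_{\mathbb P}(p)$, and Lemma 4.6 applies again. ∎

### 4.5 Retaining the Linear Scores

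Write $F^{\rm G}=Z^{\rm G}W^O/\sqrt{d_O}$. Given $\mathcal F$, the rows of $Z^{\rm G}$ are independent centered Gaussians with covariance $\bigoplus_r\Sigma_r$, where

$$\Sigma_r=n^{-1}V_r^\top\big(c_\beta K_rK_r^\top/d_K+(1-c_\beta)I\big)V_r.$$

**Proposition 4.8.** *If $c_\beta\to c$, then $\nu_{F^{\rm G}}\to\rho_{c,\gamma_K}\boxtimes\Lambda$. If $\beta$ is also bounded, then $\nu_{F_0}$ has the same limit and $m\sim\theta_1/n$.*

*Proof.* Since $d_V/n\to0$, we have $\mathbb E\|V^\top V/n-I\|\to0$. Also $(V^\top V)^{-1/2}V^\top K$ is standard Gaussian. Thus the eigenvalue law of each $\Sigma_r$, and hence of their direct sum, tends to $\rho_{c,\gamma_K/\gamma_V}$. Apply (4.1) to $(Z^{\rm G})^\top$ and pass to the other Gram matrix, as in HK, Appendix C.1. The limit of $\nu_{Z^{\rm G}/\sqrt p}$ has $S$-transform

$$\frac{\mathscr S_{\rho_{c,\gamma_K/\gamma_V}}(z/\gamma_V)}{1+z/\gamma_V}=\mathscr S_{\rho_{c,\gamma_K}}(z)\,\mathscr S_{\mathrm{MP}_{1/\gamma_V}}(z).$$

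The equality holds because the $R$-transform $1-c+c/(1-cz/t)$ of $\rho_{c,t}$, and hence its $S$-transform, depends on $z,t$ only through $z/t$. This proves the first claim.

Now let $\beta$ be bounded. We have

$$P^\perp a=\frac{P^\perp f}{nD},\qquad f_j=e^{\beta\tau x_j-\beta^2/2}-1,\qquad D=1+\frac1n\sum_jf_j.\tag{4.13}$$

Put $\phi=\sqrt{n/\theta_1}\,P^\perp a$. On $\tau\le2$, the variables $f_j/\sqrt{\theta_1}$ have bounded moments of every order. So does $1/D$, since Jensen's inequality gives $D\ge\exp(\beta\tau\mathbf 1^\top x/n-\beta^2/2)$. The event $\tau>2$ has probability at most $e^{-d_K/C}$, and $\|\phi\|\le\sqrt n\,\tau\|x\|$ because softmax is $1$-Lipschitz. Thus all moments of $\|\phi\|$ are bounded.

The law of large numbers, conditional on $\tau\to1$, now gives $\|\phi\|^2\to1$ and $\langle\phi,x\rangle/\sqrt n\to\sqrt c$ in every moment. In particular $m\sim\theta_1/n$. Moreover $\psi=\phi-\sqrt{c_\beta/n}\,P^\perp x$ is admissible, with $\|\psi\|^2\to1-c$ in mean.

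The blocks $z_r=V_r^\top\phi_r$ satisfy the hypotheses of Lemma 4.5, since $\mathbb E_q\phi=\mathbb E_q\psi$. They also have $\mathbb E\|z_r\|^4=O(d_V^2)$. Conditional independence of the heads gives

$$z^\top Hz\approx\sum_r\mathbb E_q[z_r^\top H_{rr}z_r].$$

The same argument gives $(z^{\rm G})^\top Hz^{\rm G}\approx\sum_r\operatorname{Tr}(H_{rr}\Sigma_r)$.

It remains to compare one head, uniformly over $0\le H\le I_{d_V}$. Up to a term of mean square at most $d_V/n$, we have $z_r=\ell+V^\top\psi$ with $\ell=\sqrt{c_\beta/n}\,V^\top K\hat q$. The term $\mathbb E_q\ell^\top H\ell$ is exactly the key-dependent part of $\operatorname{Tr}(H\Sigma_r)$. By Lemma 4.4, $V^\top\psi$ supplies the other part up to $o(d_V)$. The cross term satisfies

$$|\mathbb E_q\,\ell^\top HV^\top\psi|\le n^{-1/2}\|V^\top K\|_F\cdot\|V^\top\mathbb E_q\psi\hat q^\top\|_F.$$

The two factors have second moments $d_Vd_K$ and $d_V\mathbb E[\omega\langle\psi,\psi'\rangle]$. The latter is $o(d_V/d_K)$ by Lemma 4.3. So the cross term is $o(d_V)$ in mean, and Lemma 4.6 completes the proof. ∎

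### 4.6 Conclusion of the Proof

*Proof of Theorem 3.1.* Proposition 4.8 gives the Gaussian limit and settles $c>0$, where $\beta$ is bounded. If $c=0$, then $\beta\to\infty$ and $\rho_{0,\gamma_K}=\delta_1$. Propositions 4.1(a) and 4.7 give both limits.

For the infinite mean, cap the row variances of $Z''$ at $M$. This lowers every singular value of $Z''W^O$. The resulting limit has mean $\int(x\wedge M)\,d\sigma_s$, which diverges with $M$. ∎

*Proof of Corollary 3.2.* Pass to a subsequence along which $\alpha,b,c$ exist. If $\alpha\ge1/3$, then $b_+\le2/3\le b_-$, so case (i) covers every $b$.

If $\alpha<1/3$, then $b_-<2/3<b_+$. Suppose $\nu_{t_nF}\to\Lambda$ at $b=2/3$. Neither $\Lambda$ nor $\sigma_s\boxtimes\Lambda$ is $\delta_0$, so $t_n$ stays away from $0$ and $\infty$. Then $\Lambda$ is a dilation of a law with infinite mean, which is impossible. ∎

*Proof of Corollary 3.3.* Again pass to subsequences. Proposition 4.8 covers bounded $\beta$. If $\beta\to\infty$ and $\Phi(\zeta)\to\kappa$, Propositions 4.1(b) and 4.7 show that $\nu_{F_0}$ tends to the dilation of $\Lambda$ by $\kappa$. So GE holds exactly when $\zeta\to+\infty$. With $\beta_1^2=\frac12\log(nh)$ and $\beta_2^2=\frac23L$,

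$$\zeta=\min\big\{2(\beta_1-\beta),\ \tfrac32(1+\beta_2/\beta)(\beta_2-\beta)\big\}.$$

This tends to $+\infty$ exactly when $\beta_*-\beta$ does. ∎

## 5 Spectra and Learning

The readout formulas of HK, Section 5.1, integrate bounded functions against the limiting law $\nu$. They therefore apply to $F$ in both phases. In their ridge model with penalty $\lambda$ and noise variance $\sigma^2$, the limiting coefficient error is

$$1-\frac{w_\nu(\lambda)}{\gamma_O}+\Big(\frac\lambda{\gamma_O}-\sigma^2\Big)w_\nu'(\lambda),\qquad w_\nu(\lambda)=\int\frac x{x+\lambda}\,d\nu(x).$$

In the Gaussian phase with $\beta\to\infty$, we have $\nu=\Lambda$. The error then depends on neither the temperature nor the key width, even for hardmax.

Inside the window, multiplicativity of the $S$-transform for unbounded laws (Bercovici and Voiculescu, 1993) gives the scalar equation

$$w_\nu=1-\lambda'\int_0^\infty e^{-\lambda't-\kappa_st^s}\,dt,\qquad\lambda'=\frac\lambda{(1-w_\nu/\gamma_V)(1-w_\nu/\gamma_O)}.$$

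Thus $w_\nu(\lambda)\sim\kappa_s\Gamma(1+s)\lambda^{-s}$ as $\lambda\to\infty$, whereas the Gaussian model predicts $1/\lambda$. The failure of GE changes the power law of the effective degrees of freedom.

## 6 Discussion

### 6.1 Implications for Sharing and Values

The thresholds count query heads. They are unchanged if all heads share one key matrix and one value matrix.

The law of the values does matter. HK's fixed-temperature theorem allows any values of norm $O(\sqrt n)$, and Corollary 3.3 does not extend to that class. Take $V_r=\sqrt n\,[I_{d_V},0]^\top$ and $1/2<b<1$. A row then reads only $p=O(n)$ weights, whose coordinates $x_j$ are all below $\sqrt{2L}$ w.h.p. After setting $\tau=1$ as in Section 4.1,

$$\mathbb E[a_j^2;\,x_j\le\sqrt{2L}]\le Cn^{-2}e^{\beta^2}\Phi(\sqrt{2L}-2\beta)=o(\theta_1/n^2).$$

Each row of $F_0$ therefore has norm $o_{\mathbb P}(1)$. Hence $\nu_{F_0}\to\delta_0$ for every head count in (2.1), while $\nu_{F^{\rm G}}\to\Lambda$.

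### 6.2 Extensions

We have not classified the boundary $b=b_+$ with $\alpha<1/3$, or the moments at $\alpha\in\{7/9,1\}$. Bounded head counts and bounded head widths lie outside (2.1). Our limits hold in probability, whereas those of HK hold almost surely.

## 7 Conclusion

At Gaussian initialization, the temperature range of GE is set by the number of heads. Below $n^{1/3}$ heads, an intermediate window has a heavy-tailed spectrum that no rescaling repairs. Above $n^{1/3}$ heads, the Gaussian bulk holds at every temperature, and above $n^{7/9}$ heads so do all its moments.

## References

- Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.
- Ben Arous, G., Bogachev, L., and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132.
- Bercovici, H. and Voiculescu, D. (1993). Free convolution of measures with unbounded support. *Indiana Univ. Math. J.* 42.
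- Bovier, A., Kurkova, I., and Löwe, M. (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.* 30.
- Bryson, J., Vershynin, R., and Zhao, H. (2021). Marchenko–Pastur law with relaxed independence conditions. arXiv:1912.12724.
- Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- Derrida, B. (1981). Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- El Karoui, N. (2009). Concentration of measure and spectra of random matrices. *Ann. Appl. Probab.* 19.
- Fyodorov, Y. V. (2009). Pre-freezing of multifractal exponents in random energy models with logarithmically correlated potential. arXiv:0903.2502.
- Giorlandino, A. and Goldt, S. (2025). Two failure modes of deep transformers and how to avoid them. Preprint.
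- Hayase, T., Collins, B., and Karakida, R. (2026). Gaussian equivalence for self-attention: Asymptotic spectral analysis of attention matrix. *AISTATS*. arXiv:2510.06685.
- Hayase, T. and Karakida, R. (2026). Gaussian equivalence for multi-head self-attention. arXiv:2610.10033.
- Hron, J., Bahri, Y., Sohl-Dickstein, J., and Novak, R. (2020). Infinite attention: NNGP and NTK for deep attention networks. *ICML*.
- Jerschow, A. (2026). Bulk-edge sticking beyond the Perron mode in Gaussian softmax attention. arXiv:2609.23949.
- Meckes, E. (2012). Approximation of projections of random vectors. *J. Theoret. Probab.* 25.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
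- Vaswani, A. et al. (2017). Attention is all you need. *NeurIPS*.
- Yang, N. (2026). Gaussian self-attention at long contexts: Sharp rates, score rank, and causal masks. arXiv:2611.40895.
- Yaskov, P. (2014). The universality principle for spectral distributions of sample covariance matrices. arXiv:1410.5190.

## A Proof of the Moment Threshold

### A.1 Bounding One Head

**Lemma A.1.** *Assume the hypotheses of Theorem 3.4(a). There are $\varepsilon>0$ and an event $\mathcal G$, determined by $(K,q)$, with $\mathbb P(\mathcal G^c)=o(1/(nh))$ and the following properties. The vector $\psi=\mathbf 1_{\mathcal G}P^\perp a/\sqrt m$ satisfies $\|\psi\|^2\le Chn^{-\varepsilon}$. With probability $1-O(1/n)$, the matrix $\Omega=\mathbb E_q\psi\psi^\top$ satisfies*

$$\operatorname{Tr}\Omega+d_V\|\Omega\|\le C.$$

*Proof.* Here $d_K=n^{1-\alpha+o(1)}$ grows polynomially.

*Case $b\ge2/9$.* Choose $b'\in(1-\alpha,2/9)$. Proposition 4.1(b) at $b'$ and monotonicity in $\beta$ give $\mathbb EU\ge\frac12n^{b'-1}$. Hence $h\,\mathbb EU\ge n^\varepsilon$ for some $\varepsilon>0$, and $m\sim\mathbb EU$ by Chebyshev's inequality. Since $U\le1$, the norm bound holds with $\mathcal G$ the whole space.

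We claim that if $0\le f(x,\tau)\le1$ and $\mathbb Ef\ge1/n$, then

$$\mathbb P(\mathbb E_qf>e^2\,\mathbb Ef)\le2n^{-3}.\tag{A.1}$$

We use Theorem 1 of Chen et al. (2015). If standard Gaussian vectors $x_1,\dots,x_k$ are jointly Gaussian with covariance at most $tI$, then $\mathbb E\prod_if_i(x_i)\le\prod_i\|f_i\|_{L^t}$ for $f_i\ge0$.

Take $k=\lceil3L\rceil$ independent queries. Except with probability $k^2e^{-d_K/(2k^2L^2)}\le n^{-k}$, all overlaps of their directions are at most $1/(kL)$ in modulus. The theorem then applies to $\mathbb E_\tau f$ with $t=1+1/L$. Since $\|f\|_{L^t}\le(\mathbb Ef)^{1/t}\le e\,\mathbb Ef$, we obtain $\mathbb E(\mathbb E_qf)^k\le2(e\,\mathbb Ef)^k$. Markov's inequality proves (A.1).

Apply (A.1) to $U$ and to each $a_j$. The first application bounds $\operatorname{Tr}\Omega$. The symmetric matrix $\mathbb E_qaa^\top$ has nonnegative entries and row sums $\mathbb E_qa_j\le e^2/n$. Thus $d_V\|\Omega\|\le e^2d_V/(nm)\le C/(hm)\le C$.

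*Case $b<2/9$.* Now $m\sim\theta_1/n$, by Proposition 4.1(b) or 4.8. In the notation of (4.13), take

$$\mathcal G=\{D\ge1/2,\ \|f\|^2\le n\theta_1hn^{-\varepsilon}\}.$$

This gives the norm bound. Condition on a value of $\tau$ satisfying (4.2). The $f_j$ are then i.i.d., with

$$\mathbb Ef_j=o(1),\qquad\mathbb Ef_j^2\le C\theta_1,\qquad\mathbb E|f_j|^5\le C\theta_1^{5/2}e^{15\beta^2/2}.$$

These bounds follow from Gaussian exponential moments for $\beta\ge1$, and from the mean value theorem for $\beta\le1$. The lower-tail bound for sums of nonnegative variables gives $\mathbb P(D<1/2)\le\exp(-ne^{-\beta^2}/C)$. Rosenthal's inequality gives

$$\mathbb E\Big(\frac{\|f\|^2}{n\theta_1}\Big)^{5/2}\le C\big(1+n^{-3/2}e^{15\beta^2/2}\big)\le Cn^{1/6}.$$

Hence $nh\,\mathbb P(\mathcal G^c)\le Cn^{7/6+5\varepsilon/2}h^{-3/2}+o(1)$. This vanishes for small $\varepsilon$ because $\alpha>7/9$.

Put $\Sigma=KK^\top/d_K$. Gaussian concentration and Chebyshev's inequality give, with probability $1-O(1/n)$,

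$$\max_{i,j}|\Sigma_{ij}-\delta_{ij}|\le C\sqrt{L/d_K},\qquad\|\Sigma\|+\sum_j(\Sigma_{jj}-1)^2\le Cn/d_K.$$

With $e_j=e^{\beta^2(\Sigma_{jj}-1)/2}=1+o(1)$, the conditional moments are, as in HK, Section 4,

$$\mathbb E_qf_j=e_j-1,\qquad\operatorname{Cov}_q(f_i,f_j)=e_ie_j\big(e^{\beta^2\Sigma_{ij}}-1\big).$$

Thus $\|\mathbb E_qf\|^2\le C\beta^4n/d_K$. The matrix with entries $e^{\beta^2\Sigma_{ij}}-1-\beta^2\Sigma_{ij}$ has diagonal entries $O(\theta_1)$. Its off-diagonal absolute row sums are at most $\beta^4\sum_j\Sigma_{ij}^2\le\beta^4\|\Sigma\|\Sigma_{ii}$.

Since $\beta^2+\beta^4\le2\theta_1$, the matrix $\mathbb E_qff^\top$ has norm $O(\theta_1n/d_K)$ and trace $O(n\theta_1)$. Finally, $\Omega\le C(n\theta_1)^{-1}P^\perp(\mathbb E_qff^\top)P^\perp$, because $D\ge1/2$ on $\mathcal G$. ∎

### A.2 Bounding the Spectral Moments

*Proof of Theorem 3.4(a).* Use Lemma A.1 in every head and row. Put $y_i=(V_r^\top\psi_{ri})_r$ and $\bar y=\mathbb E[y_i\mid\mathcal F]$. W.h.p., the $y_i$ are the rows of $Z$.

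Given $K$, the Gaussian norm bound

$$\|\Omega^{1/2}V\|\le\sqrt{\operatorname{Tr}\Omega}+3\sqrt{d_V\|\Omega\|}$$

fails with probability at most $e^{-d_V}$. So w.h.p. $\max_r\|V_r^\top\Omega_rV_r\|\le C$. On this $\mathcal F$-measurable event, the block diagonal covariance of $y_i$ has norm at most $C$, and $\|\bar y\|^2\le Cp$.

Given the keys, Bernstein's inequality and Lemma A.1 give $\sum_r\|\psi_{ri}\|^2\le Ch$ for all $i$, w.h.p. Chi-square concentration gives $\|V_r^\top\psi_{ri}\|^2\le2d_V\|\psi_{ri}\|^2$ for all $r,i$, w.h.p. Hence $\max_i\|y_i-\bar y\|^2\le Bp$ w.h.p., for a constant $B$. Set

$$Y_i=\frac{(y_i-\bar y)(y_i-\bar y)^\top}{Bp}\,\mathbf 1\{\|y_i-\bar y\|^2\le Bp\}.$$

For independent matrices $0\le Y_i\le I$, Tropp (2012, Lemmas 3.4 and 5.8) proves

$$\mathbb E\operatorname{Tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{Tr}\exp\Big((e-1)\sum_i\mathbb EY_i\Big).$$

Conditionally on $\mathcal F$, the right side is $O(p)$ w.h.p. The sample mean minimizes the centered Gram matrix, so $Z^\top P^\perp Z/p\le B\sum_iY_i$ w.h.p.

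Now $P^\perp F=P^\perp ZW^O/\sqrt{d_O}$ and $\|W^O\|=O_{\mathbb P}(1)$. Every moment of $\nu_{P^\perp F}$ is therefore $O_{\mathbb P}(1)$. Since $F-P^\perp F$ has rank one, Theorem 3.1(i) gives the weak limit. The moment bounds upgrade it to convergence of every moment. ∎

### A.3 Constructing an Outlier

*Proof of Theorem 3.4(b).* Proposition 4.1(b) gives $m\sim n^{-7/9}$. At $t=\sqrt{2+\alpha}<5/3$,

$$\tfrac43t-\tfrac{13}9-\alpha=(\tfrac53-t)(t+\tfrac13)>0.$$

So we can fix $t\in(1,\sqrt{2+\alpha})$ with $\kappa:=\frac43t-\frac{13}9-\alpha>0$.

Condition on $\tau=1+o(1)$ and put $w_k=e^{\beta\tau x_k-\beta^2\tau^2/2}/n$. The $n$ events

$$\Big\{x_j>t\sqrt{2L}\ge\max_{k\ne j}x_k,\quad\sum_{k\ne j}w_k\le4\Big\}$$

are disjoint. By independence and Markov's inequality, each has probability at least $\frac12\mathbb P(\chi>t\sqrt{2L})$. On the $j$th event, $a_j\ge n^{2t/3-10/9-o(1)}$, so $U\ge hm\,n^{\kappa-o(1)}$. Therefore

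$$\pi_n:=\mathbb P(U>hm\,n^{\kappa/2})\ge n^{1-t^2-o(1)},\qquad nh\pi_n\to\infty.$$

By (4.8), the conditional probabilities of this event given the keys, averaged over the heads, equal $(1+o_{\mathbb P}(1))\pi_n$. The $nh$ energies are independent given the keys. So w.h.p. some $U_{ri}$ exceeds $hm\,n^{\kappa/2}$.

Choose such a pair $(r,i)$ using only queries and keys. Let $F^\circ=ZW^O/\sqrt{d_O}$, with rows $F^\circ_i$. The values and $W^O$ are independent of this choice. Two applications of chi-square concentration give, w.h.p.,

$$\|F_i^\circ\|^2\ge\frac{d_VU_{ri}}{4pm}\ge\frac{n^{\kappa/2}}4.$$

Given queries and keys, $\|F_1^\circ\|^2$ has mean $\sum_rU_{r1}/(hm)$. This is tight, by (4.11) and $\mathbb E[U\wedge T]=O(m)$. Since $P^\perp F=P^\perp F^\circ$, we conclude that w.h.p.

$$\|P^\perp F\|^2\ge\tfrac12\|F_i^\circ-F_1^\circ\|^2\ge n^{\kappa/3}.$$

The $k$th moment of $\nu_{P^\perp F}$ is thus at least $n^{k\kappa/3-1}$. ∎
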